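\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\items}{\mathcal{M}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\falloc}{\mathcal{F}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\APS}{\mathsf{APS}}
\newcommand{\MES}{\mathsf{MES}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\E}{\mathbb{E}}

\title{Half of the Maximin Share up to One Item\\ for Fractionally Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study share guarantees for indivisible items and fractionally subadditive ($\XOS$) valuations. For this class, no more than $1/2$ of the maximin share ($\MMS$) can be guaranteed, and the best guarantee known for every number of agents is $5/16$. We prove that $1/2$ is attained up to one item, and is attained outright if the items are divisible. Both statements hold for every number of agents, for arbitrary entitlements, and for the anyprice share and the maximum expectation share, which dominate $\MMS$. For these two shares the factor $1/2$ is optimal in both statements. Given demand and clause oracles, we compute in polynomial time a lottery that gives half of the share ex-ante and half of the share up to one item ex-post. With no relaxation and equal entitlements, our method improves $5/16$ to $6/19$; the existence of $1/2$-$\MMS$ allocations remains open. The main tool is a sharp theorem on choosing one index from each block of a nonnegative matrix so that the chosen submatrix has small spectral radius.
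\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible items is to be divided among $n$ agents, and agent $i$ evaluates bundles by a function $v_i$. What can each agent be promised? The standard benchmark is Budish's \emph{maximin share} \cite{Bud}. It is the value $\MMS_i$ that agent $i$ secures by cutting $\items$ into $n$ bundles and keeping the worst. When entitlements differ, its role is played by the \emph{anyprice share} $\APS_i$ \cite{BEF24}. For lotteries, the natural benchmark is the \emph{maximum expectation share} $\MES_i$ \cite{FG25,Fei26}. With equal entitlements, $\MMS_i\le\APS_i\le\MES_i$.

We consider $\XOS$ valuations, that is, maxima of additive functions. Ghodsi et al.\ \cite{GHS} showed that $1/5$ of $\MMS$ can be guaranteed and that more than $1/2$ cannot. Akrami, Mehlhorn, Seddighin and Shahkarami \cite{AMSS} raised the guarantee to $3/13$. They also separated the problem into two parts: find a good \emph{fractional} allocation, and round it. Their fractional allocation is $1/4$-$\MMS$, and they left open where the truth lies in $[1/4,3/4]$. Their rounding yields a lottery that is $1/4$-$\MMS$ ex-ante and $1/8$-$\MMS$ ex-post.

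The fractional problem is not a linear program, because a maximum of linear functions is convex. Each agent must commit to one of her additive functions, and these commitments must be compatible. This difficulty persists however small the items are. We show that it costs a factor of at most two, and that for $\APS$ and $\MES$ this is the exact cost. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Guarantee & Previous & This paper & Upper bound\\ \hline\hline
$\APS$, arbitrary entitlements, fractional or up to one item & $1/4$ \cite{FR} & $1/2$ & $1/2$\\ \hline
$\MMS$, fractional or up to one item & $5/16$ \cite{LS} & $\frac{n}{2n-1}$ & $1-(1-\frac1n)^n$\\ \hline
$\MMS$, no relaxation & $5/16$ \cite{LS} & $6/19$ & $1/2$ \cite{GHS}\\ \hline
\end{tabular}
\caption{Guarantees for $\XOS$ valuations that hold for every $n$. The previous bounds need no relaxation, and their proofs were not tuned for one.}
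\label{tab}
\end{table}

\subsection{Our Results and Techniques}

\subsubsection*{Fractional and Randomized Allocations}

\begin{theorem}\label{thm:frac}
Every instance with $\XOS$ valuations and arbitrary entitlements has a $1/2$-$\MES$ fractional allocation. With equal entitlements, it has an $\frac{n}{2n-1}$-$\MES$ fractional allocation.
\end{theorem}

An allocation is $\alpha$-$\MES$ \emph{up to one item} if each agent would have $\alpha\,\MES_i$ after adding a suitable single item to her bundle.

\begin{theorem}\label{thm:bobw}
Every instance with $\XOS$ valuations and arbitrary entitlements has a randomized allocation that is $1/2$-$\MES$ ex-ante and $1/2$-$\MES$ up to one item ex-post. It can be computed in polynomial time from demand and clause oracles, and in particular from explicit lists of clauses. With equal entitlements, such a randomized allocation exists with $\frac{n}{2n-1}$ in place of $1/2$.
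\end{theorem}

The same guarantees follow for $\APS$, and for $\MMS$ when entitlements are equal. If no item is worth more than a $\delta$ fraction of an agent's share, she receives a $1/2-\delta$ fraction of it in every outcome (Corollary~\ref{cor:small}). For $\APS$ and $\MES$, neither the fractional nor the ex-post factor can exceed $\frac{n}{2n-2}$, even with equal entitlements and identical valuations (Observation~\ref{obs:upper}). So $1/2$ is the optimal constant for these shares. We do not know whether it is optimal for $\MMS$ under these relaxations.

\subsubsection*{Deterministic Allocations}

A guarantee up to one item says little to an agent who has very valuable items. Treating such items separately gives a bound with no relaxation.

\begin{theorem}\label{thm:det}
Every instance with $\XOS$ valuations and equal entitlements has a $6/19$-$\APS$ allocation, and hence a $6/19$-$\MMS$ allocation.
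\end{theorem}

Here $6/19\approx0.3158$ is only slightly above $5/16=0.3125$, and a better factor is known for very large $n$ (Section~\ref{sec:related}). Theorems~\ref{thm:frac} and~\ref{thm:bobw} are the main results.

\subsubsection*{Techniques}

The proofs in \cite{GHS,AMSS,LS,FR} maximize a potential and let a dissatisfied agent move. We instead choose all the bundles first and divide the items afterwards.

Suppose each agent $i$ picks a bundle $B_i$ from her $\MMS$ partition. Let $K_{ik}$ be the fraction of her value for $B_i$ that lies in $B_k$, and let $K_{ii}=0$. Give agent $i$ a weight $t_i>0$, and share each item among the agents who picked it in proportion to their weights. By Jensen's inequality, agent $i$ keeps at least a fraction $t_i/(t_i+\sum_kK_{ik}t_k)$ of the value of $B_i$. This exceeds $1/2$ for all agents if $Kt<t$, and such weights exist exactly when the spectral radius of $K$ is below one.

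The bundles of one agent are disjoint, so a random choice gives $\E K_{ik}=1/n$, and $\E K$ has spectral radius $(n-1)/n$. The random matrix itself can be much worse, for instance when many agents pick the same bundle. The following theorem implies that some choice does as well as the mean matrix.

\begin{theorem}[Selection]\label{thm:select}
Let $V_1,\dots,V_n$ be disjoint finite sets with union $V$. Let $K\in\mathbb{R}_{\ge0}^{V\times V}$ and $y\in\mathbb{R}_{\ge0}^V$ satisfy
\begin{equation}\label{eq:row}
\sum_{q\in V_k}K_{pq}\,y_q\le1\qquad\text{for all $k$ and all $p\in V\setminus V_k$,}
\end{equation}
and
\begin{equation}\label{eq:pot}
\sum_{i=1}^n\frac1{1+y(V_i)}<1 .
\end{equation}
Then there are $p_i\in V_i$ and $t_i>0$ with $\sum_{k\ne i}K_{p_ip_k}t_k<t_i$ for every $i$. For rational input they can be found in polynomial time.
\end{theorem}

No symmetry is assumed, and the columns of $K$ are unrestricted. The constant in \eqref{eq:pot} is sharp. Indeed, let each $V_i$ be a copy of $[n-1]$, let $y\equiv1$, and let $K_{pq}$ indicate that $p$ and $q$ are copies of the same number. The sum in \eqref{eq:pot} is then $1$, and every choice has two indices that require $t_i<t_k<t_i$.

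\subsection{Further Related Work}\label{sec:related}

\paragraph*{Fractionally subadditive valuations.}
After \cite{GHS,SS,AMSS}, Feige and Grinberg \cite{FG25} obtained $4/17$-$\APS$ for equal entitlements and $1/6$-$\APS$ in general. Li and Sun \cite{LS} obtained $5/16$-$\MMS$, and Feige and Rashkovits \cite{FR} obtained $1/4$-$\APS$ for arbitrary entitlements. For large $n$, Feige and Grinberg \cite{FG26} pass $11/40$. As reported in \cite{FR}, the proceedings version of that paper approaches $1/3$. The factor $1/2$ is known, with no relaxation, for binary $\XOS$ valuations \cite{CLLZ}, and for at most four agents or two distinct valuations \cite{CCMS}. Constant $\MMS$ guarantees for subadditive valuations were found recently \cite{FF,NPS}.

\paragraph*{Best-of-both-worlds fairness.}
For additive valuations, ex-ante proportionality is compatible with $1/2$-$\MMS$ ex-post \cite{BEF22}. For $\XOS$ valuations, Feige \cite{Fei26} combines $4/27$-$\MES$ ex-ante with $4/17$-$\MMS$ ex-post. Without any ex-post requirement, the optimal ex-ante factor is $1-1/e$ \cite{Fei09,FG25}. Hoefer et al.\ \cite{HSV} achieve proportionality ex-ante and up to one item ex-post, but the proportional share of an $\XOS$ agent can be as small as $\MMS_i/n$.

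\paragraph*{Spectral selection.}
The criterion $Kt<t$ is the classical feasibility condition of wireless power control \cite{Zan}. Theorem~\ref{thm:select} is in the spirit of independent transversals \cite{Hax}, paving of nonnegative matrices \cite{BHKW}, and the selection theorem of Marcus, Spielman and Srivastava \cite{MSS}. Choosing one index at a time under a resolvent potential recalls the barrier method of \cite{BSS}. Our proof uses none of these results.

\section{Preliminaries}

Agent $i\in[n]$ has an entitlement $b_i>0$, where $\sum_ib_i=1$. We write $z_+=\max(z,0)$, and $w(S)=\sum_{j\in S}w(j)$ for a vector $w$.

\begin{definition}[$\XOS$]
A valuation $v_i$ is $\XOS$ if it is the pointwise maximum of finitely many nonnegative additive functions, called its \emph{clauses}. A clause $w$ \emph{supports} a bundle $B$ if $w(B)=v_i(B)$.
\end{definition}

A \emph{clause oracle} returns a clause supporting a given bundle. A \emph{demand oracle}, given item prices, returns a bundle maximizing value minus price. Both are easy to implement from a list of clauses.

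\begin{definition}[Shares]
A random bundle $B$ is \emph{admissible} for agent $i$ if $\Pr[j\in B]\le b_i$ for every item $j$. The share $\MES_i$ is the maximum of $\E\,v_i(B)$ over admissible $B$. The share $\APS_i$ is the largest $z$ such that some admissible $B$ has $v_i(B)\ge z$ with probability one.
\end{definition}

This is the dual definition of $\APS$ from \cite{BEF24}. Clearly $\APS_i\le\MES_i$. If $b_i=1/n$, a uniformly random part of a partition into $n$ bundles is admissible. Hence $\MMS_i\le\APS_i$, and our $\MES_i$ is at least the partition-based version used in \cite{Fei26}. Agents whose share is zero need nothing, and we ignore them.

\paragraph*{Fractional allocation.}
A fractional allocation $\falloc$ consists of numbers $f_{ij}\ge0$ with $\sum_if_{ij}\le1$. It is \emph{complete} if equality holds for every item. For an additive function $w$ of agent $i$, put $w(\falloc)=\sum_jw(j)f_{ij}$. As in \cite{AMSS}, $v_i(\falloc)$ is the maximum of $w(\falloc)$ over her clauses.

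\subsection{Ex-ante and Ex-post Guarantees}

An allocation $\alloc$ is $\alpha$-$\MES$ if $v_i(\alloc_i)\ge\alpha\,\MES_i$ for all $i$, and similarly for fractional allocations and for the other shares. It is $\alpha$-$\MES$ \emph{up to one item} if for every $i$ some item $j$ has $v_i(\alloc_i\cup\{j\})\ge\alpha\,\MES_i$. For a randomized allocation, an \emph{ex-ante} guarantee concerns expected values, and an \emph{ex-post} guarantee concerns every allocation in the support.

The next lemma is known \cite{ST,BCKM,HSV}. We include the short argument.

\begin{lemma}\label{lem:round}
Let $\falloc$ be a complete fractional allocation and let $g_1,\dots,g_n$ be nonnegative additive functions. One can compute in polynomial time a randomized allocation that gives item $j$ to agent $i$ with probability $f_{ij}$ and has the following property. In every outcome $\alloc$, every agent $i$ has an item $j$ with $g_i(\alloc_i\cup\{j\})\ge g_i(\falloc)$.
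\end{lemma}

\begin{proof}
For each $i$, sort the items by nonincreasing $g_i$. Consider the polytope of complete fractional allocations in which each agent $i$ holds at least $\lfloor\sum_{j\in P}f_{ij}\rfloor$ units of each prefix $P$ of her order. The constraints form two laminar families, so the polytope is integral. It contains $\falloc$, which can therefore be decomposed into integral points in polynomial time.

Fix such a point $\alloc$ and an agent $i$. If $\alloc_i=\items$ there is nothing to prove. Otherwise let $j$ be the first item of her order outside $\alloc_i$. A prefix that omits $j$ lies inside $\alloc_i$. In a prefix that contains $j$, adding $j$ compensates for the floor. So $\alloc_i\cup\{j\}$ has at least as much of every prefix as $\falloc$ gives her. Summation by parts finishes the proof.
\end{proof}

\section{The Selection Theorem}

Entries of $K$ inside a part play no role, so we set them to zero. Write $Y_i=y(V_i)$ and $Z_i=1+Y_i$. Condition \eqref{eq:pot} implies that every $Y_i$ is positive.

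\medskip\noindent\textbf{Proof idea.}
We choose an index $p\in V_k$ and eliminate it by a Schur complement. After rescaling to restore \eqref{eq:row}, the number $Z_i$ becomes
\begin{equation}\label{eq:Zp}
Z_i(p)=1+\sum_{q\in V_i}y_q\,\frac{(1-K_{qp}K_{pq})_+}{1+K_{qp}}\qquad(i\ne k).
\end{equation}
We need a choice that preserves \eqref{eq:pot}. To find it, we bound the effect of $V_k$ on $V_i$ together with the effect of $V_i$ on $V_k$.

\begin{lemma}\label{lem:pair}
For all $k\ne i$,
\[
\frac1{Z_k^2}\sum_{p\in V_k}\frac{y_p}{Z_i(p)}+\frac1{Z_i^2}\sum_{q\in V_i}\frac{y_q}{Z_k(q)}\le\frac2{Z_kZ_i}.
\]
\end{lemma}

\begin{proof}
Throughout, $p$ ranges over $V_k$ and $q$ over $V_i$. Put $s_0=K_{qp}$ and $r_0=K_{pq}$, regarded as functions of $(p,q)$. By \eqref{eq:row}, $\sum_py_ps_0\le1$ for each $q$, and $\sum_qy_qr_0\le1$ for each $p$. Wherever $s_0r_0>1$, lower $r_0$ to $1/s_0$. This preserves these inequalities and changes neither $Z_i(p)$ nor $Z_k(q)$. So we may assume $s_0r_0\le1$.

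\emph{Making the constraints tight.} Define
\[
s=s_0+\frac{1-\sum_{p'}y_{p'}s_0(p',q)}{Y_k},\qquad
r=r_0+\frac{1-\sum_{q'}y_{q'}r_0(p,q')}{Y_i}.
\]
Then
\begin{equation}\label{eq:tight}
\sum_py_ps=1\ \text{ for each }q,\qquad\sum_qy_qr=1\ \text{ for each }p .
\end{equation}
Also $0\le s-s_0\le1/Y_k$ and $0\le r-r_0\le1/Y_i$, so
\begin{equation}\label{eq:sr}
sr=s_0r_0+s(r-r_0)+(s-s_0)r_0\le1+\frac{s}{Y_i}+\frac{r}{Y_k}.
\end{equation}
The expression $(1-sr)/(1+s)$ is nonincreasing in both variables for $s,r\ge0$. With \eqref{eq:tight}, this gives
\begin{equation}\label{eq:Zlow}
Z_i(p)\ge\sum_qy_q\Big(r+\frac{1-sr}{1+s}\Big)=\sum_qy_q\frac{1+r}{1+s}.
\end{equation}
Symmetrically, $Z_k(q)\ge\sum_py_p(1+s)/(1+r)$.

\emph{Normalizing.} Draw $p$ and $q$ independently, with probabilities $y_p/Y_k$ and $y_q/Y_i$. Let
\[
S=\frac{(1+s)Y_k}{Z_k},\qquad R=\frac{(1+r)Y_i}{Z_i},\qquad
f(p)=\frac1{\E_q[R/S]},\qquad g(q)=\frac1{\E_p[S/R]} .
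\]
By \eqref{eq:tight}, $\E_pS=1$ for each $q$, and $\E_qR=1$ for each $p$. Inequality \eqref{eq:Zlow} reads $Z_i(p)\ge Y_kZ_i/(Z_kf(p))$. Hence the first term in the lemma is at most $\E f/(Z_kZ_i)$. Likewise, the second is at most $\E g/(Z_kZ_i)$. With $a=\E f$ and $b=\E g$, it remains to prove $a+b\le2$.

\emph{Applying Cauchy--Schwarz.} By \eqref{eq:tight} and \eqref{eq:sr},
\[
\E[SR]=\frac{\sum_{p,q}y_py_q(1+s+r+sr)}{Z_kZ_i}\le\frac{2Y_kY_i+Y_k+Y_i+2}{(1+Y_k)(1+Y_i)}\le2 .
\]
Averaging first over $q$ gives $\E[fR]=\E[f^2R/S]=a$. Averaging first over $p$ gives $\E[gS]=\E[g^2S/R]=b$. By independence, $\E[fg]=ab$. Therefore
\[
(a-b)^2=\big(\E[fR-gS]\big)^2\le\E[SR]\cdot\E\Big[\frac{(fR-gS)^2}{SR}\Big]\le2(a+b-2ab).
\]
Adding $4ab$ to both sides yields $(a+b)^2\le2(a+b)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
We use induction on $n$. For $n=1$, the set $V_1$ is nonempty and any choice works. Let $n\ge2$.

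\emph{Choosing an index.} Put $\Gamma=\sum_i1/Z_i<1$, and put $\Gamma(p)=\sum_{i\ne k}1/Z_i(p)$ for $p\in V_k$. Summing Lemma~\ref{lem:pair} over all unordered pairs of parts gives
\[
\sum_k\sum_{p\in V_k}\frac{y_p}{Z_k^2}\,\Gamma(p)\le\Gamma^2-\sum_k\frac1{Z_k^2}<\Gamma-\sum_k\frac1{Z_k^2}=\sum_k\sum_{p\in V_k}\frac{y_p}{Z_k^2}.
\]
So some index $p$, say in $V_k$, has $\Gamma(p)<1$.

\emph{Eliminating it.} Delete $V_k$. For each other index $q$, let $\sigma_q=K_{qp}K_{pq}$, and delete $q$ if $\sigma_q\ge1$. Call the remaining parts $V_i'$. For remaining indices $q,r$ in different parts, define
\[
y'_q=y_q\,\frac{1-\sigma_q}{1+K_{qp}},\qquad
K'_{qr}=\frac{K_{qr}+K_{qp}K_{pr}}{1+K_{qp}}\cdot\frac{1+K_{rp}}{1-\sigma_r}.
\]
Then $1+y'(V'_i)=Z_i(p)$, so \eqref{eq:pot} holds for the new system. So does \eqref{eq:row}: for a remaining index $q\notin V'_\ell$,
\[
\sum_{r\in V'_\ell}K'_{qr}y'_r=\frac{\sum_{r\in V'_\ell}K_{qr}y_r+K_{qp}\sum_{r\in V'_\ell}K_{pr}y_r}{1+K_{qp}}\le1 .
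\]

\emph{Substituting back.} By induction, there are a set $T$ with one index from each $V'_i$ and numbers $t'_q>0$ such that $\sum_{r\in T\setminus\{q\}}K'_{qr}t'_r<t'_q$ for all $q\in T$. Put $t_q=t'_q(1+K_{qp})/(1-\sigma_q)$. These inequalities become
\[
\sum_{r\in T\setminus\{q\}}(K_{qr}+K_{qp}K_{pr})\,t_r<(1-\sigma_q)\,t_q ,
\]
or equivalently
\[
\sum_{r\in T\setminus\{q\}}K_{qr}t_r+K_{qp}\sum_{r\in T}K_{pr}t_r<t_q .
\]
Choose $t_p$ slightly larger than $\sum_{r\in T}K_{pr}t_r$. Then $T\cup\{p\}$ satisfies all the required inequalities.

\emph{Running time.} In each round we try every $p$. To bound the size of the numbers, let $C$ be the set chosen so far. In terms of the original data, put
\[
G=(I-K_{CC})^{-1},\qquad H_{qr}=K_{qr}+K_{qC}GK_{Cr},\qquad h_q=1+K_{qC}G\mathbf 1 .
\]
By the Schur complement formula and induction, the current weights are $y_q(1-H_{qq})/h_q$ and the current entries are $H_{qr}h_r/(h_q(1-H_{rr}))$. These have polynomial bit length. The final matrix $K_{CC}$ has spectral radius below one, so we can take $t=(I-K_{CC})^{-1}\mathbf 1$.
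\end{proof}

We now restate the theorem in terms of items. A \emph{claim} is a pair $(a,\pi)$ of nonnegative vectors indexed by items, with $\pi\ne0$ and with $a_j>0$ whenever $\pi_j>0$. The vector $a$ gives the agent's relative bids, and $\pi$ gives her sensitivity to competition. The \emph{strength} of the claim is
\[
d=\Big(\sum_{j:\,\pi_j>0}\pi_j/a_j\Big)^{-1}.
\]
A \emph{portfolio} is a finite family of claims $(a_p,\pi_p)$ with weights $x_p\ge0$ such that $\sum_px_pa_{pj}\le1$ for every item $j$. Its strength is $\sum_px_pd_p$.

\begin{lemma}\label{lem:bids}
Suppose the agents have portfolios of strengths $D_i$ with $\sum_i1/(1+D_i)<1$. Then one can choose a claim $(a_i,\pi_i)$ from each portfolio, and numbers $\beta_i>0$, such that for every $i$,
\begin{equation}\label{eq:load}
\sum_{j:\,a_{ij}>0}\pi_{ij}L_{ij}<1,\qquad\text{where}\quad L_{ij}=\frac{\sum_{k\ne i}\beta_ka_{kj}}{\beta_ia_{ij}} .
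\end{equation}
For rational input this takes polynomial time.
\end{lemma}

We call $\beta_ia_{ij}$ the \emph{bid} of agent $i$ on item $j$, and $L_{ij}$ her \emph{load} on it.

\begin{proof}
Let $V_i$ index the portfolio of agent $i$. For each claim $p$, the numbers $\mu_{pj}=d_p\pi_{pj}/a_{pj}$, taken to be zero if $\pi_{pj}=0$, sum to one. Set $K_{pq}=\sum_j\mu_{pj}a_{qj}/d_q$ and $y_q=x_qd_q$. Then
\[
\sum_{q\in V_k}K_{pq}y_q=\sum_j\mu_{pj}\sum_{q\in V_k}x_qa_{qj}\le1 ,
\]
and $y(V_i)=D_i$. Apply Theorem~\ref{thm:select}, index the chosen claims by their owners, and put $\beta_i=t_i/d_i$. We obtain $\sum_j\mu_{ij}\sum_{k\ne i}\beta_ka_{kj}<d_i\beta_i$. Dividing by $d_i\beta_i$ gives \eqref{eq:load}.
\end{proof}

\section{Ex-ante and Ex-post Guarantees}

\begin{lemma}\label{lem:frac}
Let $\rho>0$ satisfy $\sum_ib_i/(b_i+\rho)<1$. Then there are a fractional allocation $\falloc$ and a clause $w_i$ of each $v_i$ such that $w_i(\falloc)\ge\MES_i/(1+\rho)$ for all $i$.
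\end{lemma}

\begin{proof}
Put $\tau_i=\MES_i/(1+\rho)$, and let $\lambda_i$ be the distribution of an admissible random bundle attaining $\MES_i$. Consider each bundle $B$ in its support with $v_i(B)>\tau_i$. Take a clause $w$ supporting $B$, and let $d=v_i(B)/\tau_i-1$. Create the claim with $a_j=1$ and $\pi_j=w(j)/(d\,w(B))$ for $j\in B$, and with zeros outside $B$. Its strength is $d$. Give it the weight $\lambda_i(B)/b_i$.

By admissibility these claims form a portfolio. Its strength is
\[
D_i=\frac1{b_i}\,\E\Big[\Big(\frac{v_i(B)}{\tau_i}-1\Big)_+\Big]\ge\frac1{b_i}\Big(\frac{\MES_i}{\tau_i}-1\Big)=\frac\rho{b_i}.
\]
So Lemma~\ref{lem:bids} applies. Let $B_i$, $w_i$ and $d_i$ belong to the claim chosen for agent $i$. Divide each item in proportion to the bids, so that $f_{ij}=1/(1+L_{ij})$ for $j\in B_i$. By \eqref{eq:load}, the average of $L_{ij}$ under the probabilities $w_i(j)/w_i(B_i)$, $j\in B_i$, is less than $d_i$. The function $L\mapsto1/(1+L)$ is convex and decreasing, so
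\[
w_i(\falloc)\ge\frac{w_i(B_i)}{1+d_i}=\tau_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Since $\sum_ib_i/(b_i+1)<\sum_ib_i=1$, we may take $\rho=1$ in Lemma~\ref{lem:frac}. With equal entitlements, we may take any $\rho>(n-1)/n$. The set of fractional allocations is compact and each $v_i$ is continuous on it. Letting $\rho$ decrease to $(n-1)/n$ gives the factor $n/(2n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bobw}]
The algorithm is as follows.
\begin{enumerate}
\item For each agent, compute an admissible distribution attaining $\MES_i$.
\item Compute $\falloc$ and the clauses $w_i$ of Lemma~\ref{lem:frac} with $\rho=1$. Complete $\falloc$ arbitrarily.
\item Apply Lemma~\ref{lem:round} with $g_i=w_i$.
\end{enumerate}
Ex-ante, $\E\,v_i(\alloc_i)\ge\E\,w_i(\alloc_i)=w_i(\falloc)\ge\MES_i/2$. Ex-post, some item $j$ satisfies
\[
v_i(\alloc_i\cup\{j\})\ge w_i(\alloc_i\cup\{j\})\ge w_i(\falloc)\ge\MES_i/2 .
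\]

Step 1 is a linear program with $m+1$ constraints besides nonnegativity. Its dual has constraints $z+\sum_{j\in B}c_j\ge v_i(B)$, which a demand query at prices $c$ separates. The ellipsoid method therefore returns an optimal distribution of polynomial support. Steps 2 and 3 are polynomial by Lemmas~\ref{lem:bids} and~\ref{lem:round}.

For equal entitlements, apply Step 3 to a completion of the fractional allocation of Theorem~\ref{thm:frac}, using clauses that attain $v_i(\falloc)$.
\end{proof}

\begin{corollary}\label{cor:small}
Let $s_i$ be $\MES_i$, $\APS_i$, or (for equal entitlements) $\MMS_i$. If $v_i(\{j\})\le\delta s_i$ for every item $j$, then in every outcome of Theorem~\ref{thm:bobw}, agent $i$ receives at least $(1/2-\delta)s_i$.
\end{corollary}

\begin{proof}
We have $s_i\le\MES_i$, and $v_i(\alloc_i\cup\{j\})\le v_i(\alloc_i)+\delta s_i$ by subadditivity.
\end{proof}

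The matching upper bound is a pigeonhole argument. A version of the instance with eight agents appears in \cite{FR}, where it serves another purpose.

\begin{observation}\label{obs:upper}
Let $n\ge2$ and $\alpha>\frac n{2n-2}$. There is an instance with $n$ agents, equal entitlements and identical $\XOS$ valuations in which no fractional allocation is $\alpha$-$\APS$ and no allocation is $\alpha$-$\APS$ up to one item.
\end{observation}

\begin{proof}
Take $n-1$ disjoint groups of $nN$ items. The value of a bundle is the size of its largest intersection with a group. A uniformly random set of $(n-1)N$ items from a uniformly random group is admissible, so $\APS_i\ge(n-1)N$. In any fractional allocation, two agents attain their values on the same group, and one of them has value at most $nN/2$. An extra item adds at most one. Take $N$ large.
\end{proof}

\section{\boldmath $6/19$-$\MMS$ Allocation}

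In this section entitlements are equal, and we scale the valuations so that $\APS_i=19/6$. The goal is to give each agent value at least $1$. As in \cite{AMSS,FG25,LS}, we first allocate small sets that satisfy an agent. Crediting the surviving bundles, capping a large item, and treating the largest item separately all have counterparts in \cite{LS}. The new ingredient is Lemma~\ref{lem:bids}. The algorithm is as follows.
\begin{enumerate}
\item While a remaining agent values a remaining item at least $1$, give it to her and remove both.
\item While a remaining agent values a pair of remaining items at least $1$, give her the pair and remove the agent and the pair.
\item Apply Lemma~\ref{lem:bids} to the remaining agents and items, using the portfolios constructed below.
\item Give each agent with a positive bid on item $j$ the fraction $(1-L_{ij}/2)_+$ of it. Give the rest of the item to a highest bidder. Items with no bids are assigned arbitrarily.
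\item Round by Lemma~\ref{lem:round}, using the additive functions attached to the chosen claims.
\end{enumerate}

\begin{lemma}\label{lem:rule}
Step 4 defines a complete fractional allocation. Every positive bidder on item $j$ receives
\[
f_{ij}\ge1-L_{ij}/2\qquad\text{and}\qquad f_{ij}\ge1-(2L_{ij}-1)_+ .
\]
\end{lemma}

\begin{proof}
A bidder whose bid is a fraction $s$ of the total has $1-L/2=3/2-1/(2s)$. This is at most one, and it is positive only if $s>1/3$. So at most two bidders get a positive initial amount. If there are two, they get $3-(1/s_1+1/s_2)/2\le1$ in total, since $s_1+s_2\le1$. This proves feasibility and the first bound.

The second bound is trivial if $L=L_{ij}\ge1$ or $L=0$. Otherwise agent $i$ is the unique highest bidder, and at most one rival has $s>1/3$. That rival has load at least $1/L$, so she receives at most $(1-1/(2L))_+\le(2L-1)_+$.
\end{proof}

Call a claim of agent $i$, with an attached additive function $g$, \emph{safe} if the following holds: whenever it is chosen and satisfies \eqref{eq:load}, Steps 4 and 5 give her value at least $1$. We drop the index $i$ from loads and fractions.

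\begin{lemma}\label{lem:plain}
Let $w$ be a clause of agent $i$ and let $S$ be a set of remaining items. Let $g$ be a nonnegative additive function that vanishes outside $S$, with $g(j)\le\min(w(j),c)$ for all $j$ and $g(S)>1+c$. For every $\lambda>0$ there is a safe claim with $a=\lambda\mathbf 1_S$ and strength $2\lambda\big(1-\frac{1+c}{g(S)}\big)$.
\end{lemma}

\begin{proof}
Take $\pi_j=g(j)/(2(g(S)-1-c))$, which gives the stated strength. By Lemma~\ref{lem:rule} and \eqref{eq:load},
\[
g(\falloc)\ge g(S)-\tfrac12\sum_{j\in S}g(j)L_j>1+c .
\]
Rounding loses at most $c$, so $v_i(\alloc_i)\ge g(\alloc_i)\ge1$.
\end{proof}

\begin{lemma}\label{lem:bundle}
Let $i$ be an agent who remains after Step 2, and let $v_i(B)\ge19/6$. Suppose that $B$ lost no item in Step 1 and lost $r\in\{0,1\}$ items in Step 2. Let $B'$ be its remaining part. Then agent $i$ has at most two safe claims, of total strength at least $1-r/2$, whose vectors $a$ sum to at most $\mathbf 1_{B'}$.
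\end{lemma}

\begin{proof}
Let $w$ support $B$. An item removed in Step 2 is worth less than $1$ to agent $i$, so $w(B')\ge19/6-r$. Let $h$ be an item of $B'$ of largest weight, and write $w(h)=1-\eta$. Let $c$ be the second largest weight in $B'$. No remaining pair satisfies the agent, so $c<\eta$.

First let $g=\min(w,c)$ on $B'$. Only the weight of $h$ changes, so
\[
g(B')\ge13/6-r+\eta+c .
\]
If $r=0$, then $g(B')>2(1+c)$, and Lemma~\ref{lem:plain} with $\lambda=1$ gives strength at least $1$. If $r=1$ and $\eta\ge1/4$, then $\eta-c/3\ge2\eta/3\ge1/6$. Hence $g(B')\ge\frac43(1+c)$, and the same lemma gives strength at least $1/2$.

It remains to treat $r=1$ and $\eta<1/4$. Put $R=B'\setminus\{h\}$. Then $w(R)\ge7/6+\eta$, and every item of $R$ has weight below $\eta$. Let $g$ now be $w$ on $R$, scaled down so that $g(R)=7/6+\eta$. Lemma~\ref{lem:plain}, with cap $\eta$ and $\lambda=2/5$, gives a safe claim on $R$ of strength
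\[
d_1=\frac45\cdot\frac{1/6}{7/6+\eta}=\frac4{35+30\eta}.
\]
For the second claim, extend $g$ by $g(h)=\eta\le w(h)$, and set
\[
a_h=1,\quad\pi_h=\frac{2-4\eta}{7/6-\eta},\qquad\quad a_j=\frac35,\quad\pi_j=\frac{g(j)}{2(7/6-\eta)}\quad(j\in R).
\]
Its strength is
\[
d_2=\frac{7/6-\eta}{2-4\eta+\frac56(7/6+\eta)}=\frac{42-36\eta}{107-114\eta}.
\]

We check that this claim is safe. Put $\Lambda=\frac12\sum_{j\in R}g(j)L_j$ and $Q=\sum_{j\in R}g(j)f_j$. By Lemma~\ref{lem:rule} and \eqref{eq:load},
\[
Q\ge7/6+\eta-\Lambda,\qquad\Lambda+(2-4\eta)L_h<7/6-\eta .
\]
\begin{itemize}
\item Suppose $L_h\le1/2$. Then $f_h=1$, so the agent receives $h$. Also $Q>2\eta$. Rounding loses at most $\eta$, so $g(\alloc_i\cap R)\ge Q-\eta>\eta$. Hence $w(\alloc_i)\ge1$.
\item Suppose $L_h>1/2$. Since $1-2\eta\ge\eta$, we have $(2-4\eta)L_h\ge1-2\eta+\eta(2L_h-1)$. Thus $\Lambda+\eta(2L_h-1)<1/6+\eta$. By Lemma~\ref{lem:rule},
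\[
g(\falloc)=Q+\eta f_h\ge7/6+2\eta-\Lambda-\eta(2L_h-1)>1+\eta .
\]
After rounding, $w(\alloc_i)\ge g(\alloc_i)\ge1$.
\end{itemize}

Finally, $d_1$ and $d_2$ are convex functions of $\eta$ on $[0,1/4]$, so they lie above their tangents at zero. This gives
\[
d_1+d_2\ge\Big(\frac4{35}-\frac{120}{1225}\eta\Big)+\Big(\frac{42}{107}+\frac{936}{11449}\eta\Big)\ge0.506-0.02\eta>\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose Steps 1 and 2 serve $n_1$ and $n_2$ agents, leaving $n'=n-n_1-n_2$. Fix a remaining agent $i$. Multiply the probabilities of an admissible distribution attaining $\APS_i$ by $n$. This gives weights $x_B$ on bundles of value at least $19/6$, with $\sum_Bx_B=n$ and $\sum_{B\ni j}x_B\le1$ for every $j$.

Let $B$ lose $\ell(B)$ items in Step 1 and $r(B)$ items in Step 2, and put $\kappa(B)=1-\ell(B)-r(B)/2$. The two steps remove $n_1$ and $2n_2$ items, so
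\[
\sum_Bx_B\,\kappa(B)\ge n-n_1-n_2=n' .
\]
Lemma~\ref{lem:bundle} applies to every $B$ with $\kappa(B)>0$. Give each of its claims the weight $x_B$. The result is a portfolio of safe claims with strength at least $n'$. Since $n'/(1+n')<1$, Lemma~\ref{lem:bids} applies to the remaining agents. Every agent therefore receives value at least $1=\frac6{19}\APS_i$.
\end{proof}

\section{Future Directions}

For $\APS$ and $\MES$, we determined the optimal constant for fractional allocations and for allocations up to one item. In the unrestricted problem, the remaining loss in our argument comes from large items.

\begin{question}
Does every instance with $\XOS$ valuations have a $1/2$-$\MMS$ allocation?
\end{question}

The instance of Observation~\ref{obs:upper} has a small maximin share, so it does not limit $\MMS$ guarantees. The best upper bound we know for fractional allocations comes from the standard grid instance. Its items are the points of $[n]^n$, and each clause of agent $i$ counts the items with a fixed $i$th coordinate. Then $\MMS_i=n^{n-1}$, while one clause per agent covers only $n^n-(n-1)^n$ items. This bounds the factor by $1-(1-1/n)^n$.

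\begin{question}
Where in $[1/2,\,1-1/e]$ is the optimal $\MMS$ constant for fractional allocations?
\end{question}

The ex-post factor of Theorem~\ref{thm:bobw} is optimal, but the ex-ante factor $1-1/e$ is attainable on its own.

\begin{question}
Can a randomized allocation be $(1-1/e)$-$\MES$ ex-ante and $1/2$-$\MES$ up to one item ex-post?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{AMSS} H.~Akrami, K.~Mehlhorn, M.~Seddighin, and G.~Shahkarami. Randomized and deterministic maximin-share approximations for fractionally subadditive valuations. In \emph{NeurIPS}, 2023. arXiv:2308.14545.

\bibitem{BEF22} M.~Babaioff, T.~Ezra, and U.~Feige. On best-of-both-worlds fair-share allocations. In \emph{WINE}, 2022.

\bibitem{BEF24} M.~Babaioff, T.~Ezra, and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. \emph{Math. Oper. Res.}, 49(4), 2024.

\bibitem{BSS} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

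\bibitem{BHKW} K.~Berman, H.~Halpern, V.~Kaftal, and G.~Weiss. Matrix norm inequalities and the relative Dixmier property. \emph{Integral Equations Operator Theory}, 11, 1988.

\bibitem{Bud} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{J. Political Economy}, 119(6), 2011.

\bibitem{BCKM} E.~Budish, Y.-K.~Che, F.~Kojima, and P.~Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{Amer. Econ. Rev.}, 103(2), 2013.

\bibitem{CLLZ} Z.~Chen, B.~Li, Z.~Luo, and J.~Zhang. On the fair allocation to asymmetric agents with binary XOS valuations. arXiv:2601.09299, 2026.

\bibitem{CCMS} G.~Christodoulou, V.~Christoforidis, S.~Mastrakoulis, and A.~Sgouritsa. Maximin share guarantees for few agents with subadditive valuations. In \emph{IJCAI}, 2025.

\bibitem{Fei09} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM J. Comput.}, 39(1), 2009.

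\bibitem{Fei26} U.~Feige. On best of both worlds allocations with subadditive valuations. arXiv:2609.33588, 2026.

\bibitem{FF} U.~Feige and A.~Fine. Constant-MMS allocations with subadditive valuations. arXiv:2612.31277, 2026.

\bibitem{FG25} U.~Feige and V.~Grinberg. Fair allocations with subadditive and XOS valuations. In \emph{EC}, 2025.

\bibitem{FG26} U.~Feige and V.~Grinberg. On MMS, APS and XOS. In \emph{EC}, 2026. arXiv:2605.08859.

\bibitem{FR} U.~Feige and S.~Rashkovits. Approximate APS allocations for XOS valuations by maximizing price-margins. arXiv:2612.42896, 2026.

\bibitem{GHS} M.~Ghodsi, M.~Hajiaghayi, M.~Seddighin, S.~Seddighin, and H.~Yami. Fair allocation of indivisible goods: Beyond additive valuations. \emph{Artif. Intell.}, 303, 2022.

\bibitem{Hax} P.~Haxell. A note on vertex list colouring. \emph{Combin. Probab. Comput.}, 10(4), 2001.

\bibitem{HSV} M.~Hoefer, M.~Schmalhofer, and G.~Varricchio. Best of both worlds: Agents with entitlements. In \emph{AAMAS}, 2023.

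\bibitem{LS} B.~Li and A.~Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073, 2026.

\bibitem{MSS} A.~Marcus, D.~Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182(1), 2015.

\bibitem{NPS} R.~Neogi, K.~Pashkovich, and C.~Swamy. Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816, 2026.

\bibitem{SS} M.~Seddighin and S.~Seddighin. Improved maximin guarantees for subadditive and fractionally subadditive fair allocation problem. In \emph{AAAI}, 2022.

\bibitem{ST} D.~Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.}, 62, 1993.

\bibitem{Zan} J.~Zander. Performance of optimum transmitter power control in cellular radio systems. \emph{IEEE Trans. Veh. Technol.}, 41(1), 1992.

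\end{thebibliography}
\end{document}
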